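\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\M}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{open}{Open Problem}[section]

\title[Global controllability of Gear--Grimshaw systems]
{Global Boundary Controllability of Generic Gear--Grimshaw Systems with a Minimal Number of Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 35Q53, 93B05. Secondary: 35C20, 93C20}
\keywords{Gear--Grimshaw system, global exact controllability, boundary control, three-wave resonance}

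\begin{document}

\begin{abstract}
We consider the Gear--Grimshaw system of two Korteweg--de Vries equations on a bounded interval. We assume that its two dispersion coefficients are positive and distinct, and that the pair of nonlinear coupling coefficients avoids two explicit lines and one point. We prove that two controls at the right endpoint then steer any $L^2$ state exactly to any other, in any time and for any length of the interval. The controls are the two second derivatives under Colin--Ghidaglia boundary conditions, or either the two Dirichlet or the two Neumann data under Dirichlet--Neumann conditions. The number two is optimal: with only one control at the right endpoint, the reachable states form a meagre set. Under Dirichlet--Neumann conditions this set is nevertheless dense, provided that the linear coupling is nonzero and the ratio of the dispersion coefficients avoids a finite set. The proof sends resonant triples of short waves through the interval. Their interaction acts as a distributed control.
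\end{abstract}
\maketitle

\section{Introduction}

This paper deals with the boundary control of the system proposed by Gear and Grimshaw \cite{GG} for two long internal waves travelling at nearly the same speed in a stratified fluid:
\begin{equation}\label{gg}
\begin{cases}
u_t+uu_x+u_{xxx}+av_{xxx}+a_1vv_x+a_2(uv)_x=0,\\
cv_t+rv_x+vv_x+abu_{xxx}+v_{xxx}+a_2buu_x+a_1b(uv)_x=0,\\
u(0,x)=u_0(x),\quad v(0,x)=v_0(x).
\end{cases}
\end{equation}
Here $0<x<L$, $0<t<T$, and the unknowns and the coefficients are real. We use two sets of boundary conditions. The first is of the type introduced by Colin and Ghidaglia \cite{CG} for the Korteweg--de Vries (KdV) equation,
\begin{equation}\label{cg}
\begin{cases}
u(t,0)=h_0(t),\quad u_x(t,L)=h_1(t),\quad u_{xx}(t,L)=h_2(t),\\
v(t,0)=g_0(t),\quad v_x(t,L)=g_1(t),\quad v_{xx}(t,L)=g_2(t),
\end{cases}
\end{equation}
and the second is of Dirichlet--Neumann type,
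\begin{equation}\label{dn}
\begin{cases}
u(t,0)=0,\quad u(t,L)=d_1(t),\quad u_x(t,L)=h_1(t),\\
v(t,0)=0,\quad v(t,L)=d_2(t),\quad v_x(t,L)=g_1(t).
\end{cases}
\end{equation}
An input that prescribes a derivative of order $j$ is taken in $H^{\frac{1-j}{3}}(0,T)$. States and solutions belong, respectively, to
$$
\X:=(L^2(0,L))^2\quad\text{and}\quad X_T:=C([0,T];\X)\cap L^2(0,T;(H^1(0,L))^2).
$$
We are interested in the following question.
\medskip

{\it How many of these inputs are needed to join two arbitrary states, however large, in a prescribed time?}
\medskip

A \emph{configuration} is a choice of active inputs, the other inputs being zero.

\begin{definition}
A configuration is {\bf globally exactly controllable in time $T$} if, for all $(u_0,v_0)$ and $(u_T,v_T)$ in $\X$, the active inputs can be chosen so that the system has a (unique) solution $(u,v)\in X_T$ and $(u,v)(T)=(u_T,v_T)$. It is {\bf globally approximately controllable in time $T$} if, for every $(u_0,v_0)\in\X$, the states reachable at time $T$ are dense in $\X$.
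\end{definition}

Micu, Ortega and Pazoto \cite{MOP} proved that \eqref{gg}, \eqref{dn} is locally exactly controllable with all four inputs. Cerpa and Pazoto \cite{CP} kept only $h_1$ and $g_1$, at the price of taking $L$ small and $T$ large. Other configurations were studied by Capistrano-Filho, Gallego and Pazoto \cite{CGP1,CGP2}, who met critical lengths like those discovered by Rosier \cite{Ro} for a single equation.

The conditions \eqref{cg} were treated by Gallego, Pazoto and Rivas \cite{GPR}, following the scalar theory of Cerpa, Rivas and Zhang \cite{CRZ}. They obtained local exact controllability for four configurations of four controls. They also treated two configurations of three controls, under a smallness condition involving $a$, $b$, $c$ and a hidden regularity constant. Their first open problem asks whether three or fewer controls suffice without such a condition. In the second they point out that only small states are covered, and that even the global existence of large solutions is unknown.

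All these results come from the linearization at the origin. For the scalar KdV equation, Chapouly \cite{Ch} obtained global controllability in small time with the help of an additional control acting inside the interval. With the Neumann control alone, Zhuo and Liu \cite{ZL} found an obstruction at the lengths $2\pi,4\pi,\dots$ that persists for all times and for controls of any size. We show that nonlinear coupling makes the system behave better than the single equation.

As in \cite{GPR}, we always suppose that
\begin{equation}\label{pos}
b>0,\qquad c>0,\qquad 1-a^2b>0.
\end{equation}
Let
$$
G=\begin{pmatrix}b&0\\0&c\end{pmatrix},\qquad
D=\begin{pmatrix}b&ab\\ab&1\end{pmatrix},\qquad
N(u,v)=\frac b6u^3+\frac{a_2b}2u^2v+\frac{a_1b}2uv^2+\frac16v^3 .
$$
Choose $e_1,e_2\in\R^2$ with $De_j=\alpha_jGe_j$ and $e_j\cdot Ge_k=\delta_{jk}$. The dispersion coefficients $0<\alpha_1\le\alpha_2$ and the interaction coefficients are
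\begin{equation}\label{coef}
\alpha_{1,2}=\frac12\Big(1+\frac1c\mp\sqrt{\big(1-\tfrac1c\big)^2+\tfrac{4a^2b}c}\,\Big),
\qquad n_{jkl}=\tfrac12N'''(e_j,e_k,e_l).
\end{equation}
Our nondegeneracy assumption is
\begin{equation}\label{H}
\begin{gathered}
\alpha_1<\alpha_2,\qquad n_{112}\ne0,\qquad 3\alpha_2n_{111}+(\alpha_2-\alpha_1)n_{122}\ne0,\\
(a_1,a_2)\ne(b^{-2/3},b^{-1/3}).
\end{gathered}
\end{equation}
The first condition only excludes $(a,c)=(0,1)$. For every other triple $(a,b,c)$ satisfying \eqref{pos}, the remaining conditions remove two lines and one point from the plane of the $(a_1,a_2)$; see Appendix \ref{app}. No condition is imposed on $r$.

Our main result is the following.

\begin{theorem}\label{main}
Assume \eqref{pos} and \eqref{H}. For every $T>0$ and every $L>0$, system \eqref{gg} is globally exactly controllable in time $T$ in each of the following configurations of two controls:
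\begin{enumerate}
\item[(i)] conditions \eqref{cg}, with $h_2,g_2$ active and $h_0=g_0=h_1=g_1=0$;
\item[(ii)] conditions \eqref{dn}, with $d_1,d_2$ active and $h_1=g_1=0$;
\item[(iii)] conditions \eqref{dn}, with $h_1,g_1$ active and $d_1=d_2=0$.
\end{enumerate}
\end{theorem}

For coefficients satisfying \eqref{H}, part (i) answers the first question of \cite{GPR}, and it does so for states of any size. For the same coefficients, part (iii) removes the restrictions on the length, the time and the data in \cite{CP}. Some assumption on the coupling is needed there: if $a=a_1=a_2=0$, $r=1$ and $L=2\pi$, then (iii) is false by \cite[Theorem 1.1]{ZL}. The controls we construct oscillate rapidly and may be large even when the data are small. We give no estimate of their size.

The next two theorems describe what happens when one control is removed.

\begin{theorem}\label{one}
There is a finite set $\mathcal F\subset(1,\infty)$ with the following property. Assume \eqref{pos}, \eqref{H}, $a\ne0$ and $\alpha_2/\alpha_1\notin\mathcal F$. Let any one of the four inputs in \eqref{dn} be active. Then, for all $T>0$ and $L>0$, system \eqref{gg}, \eqref{dn} is globally approximately controllable in time $T$, with a control in $H^1_0(0,T)$.
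\end{theorem}

\begin{theorem}\label{neg}
Assume only \eqref{pos}, and let $T,L>0$. Consider either \eqref{cg} with at most one of $h_1,h_2,g_1,g_2$ active and with $h_0,g_0$ arbitrary, or \eqref{dn} with at most one active input. Then the values at time $T$ of all solutions in $X_T$, for all initial states and all controls, form a meagre subset of $\X$. In particular, these configurations are not even locally exactly controllable.
\end{theorem}

Each of the three-control configurations (v) and (vi) of \cite[Theorem 1.1]{GPR} has a single input at $x=L$. By Theorem \ref{neg}, those two statements can hold only vacuously.

Let us describe the mechanism. A boundary input can send through the interval a wave packet of wave number $\lambda\gg1$ and amplitude $\lambda$. The packet leaves after a time of order $\lambda^{-2}$, and meanwhile its mean flux has an effect of order one. For a freely propagating packet the time integral of this flux does not depend on $x$, so nothing is left behind. Since $\alpha_1\ne\alpha_2$, however, three packets can be in resonance. They exchange energy along the way, the integrated flux depends on $x$, and the state is changed by an essentially arbitrary function times the fixed vector
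\begin{equation}\label{beta}
\beta=\big(3\alpha_2n_{111}+(\alpha_2-\alpha_1)n_{122}\big)e_1+\big(3\alpha_2n_{112}+(\alpha_2-\alpha_1)n_{222}\big)e_2 .
\end{equation}
The nonlinearity then produces a second direction. This gives approximate controllability, with controls that depend continuously on the target. With two controls the linearized system misses at most finitely many directions, and these are recovered by Brouwer's theorem. No unique continuation property for the coupled system is needed, which is why critical lengths do not appear.

Several of the tools are classical. The wave packets come from resonant geometric optics \cite{JMR}, and the resonances themselves are familiar from the Cauchy theory of coupled KdV systems \cite{Oh}. The production of new directions by fast oscillations goes back to Agrachev and Sarychev \cite{AS}; our formulation is close to \cite{GHM}. For the use of Brouwer's theorem see \cite{AS,Sh}. The category argument in Theorem \ref{neg} is in the spirit of \cite{BMS}.

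Section \ref{wp} collects the estimates we need. Section \ref{approx} contains the construction of the wave packets and the proof of Theorem \ref{one}. Theorems \ref{main} and \ref{neg} are proved in Section \ref{exact}. Section \ref{openp} lists some questions that are not decided here.

\section{Well-posedness}\label{wp}

Multiply the first equation of \eqref{gg} by $b$. The coefficients of $(u,v)_t$ and $(u,v)_{xxx}$ become $G$ and $D$, and the nonlinear term becomes $(\nabla N)_x$. Writing $(u,v)=y_1e_1+y_2e_2$, we obtain
\begin{equation}\label{sys}
y_t+Ay_{xxx}+\big(Ry+B(y,y)\big)_x=0,
\end{equation}
where $A=\operatorname{diag}(\alpha_1,\alpha_2)$, the constant matrix $R$ is symmetric, and
$$
B(y,z)\cdot w=\sum_{j,k,l} n_{jkl}\,y_jz_kw_l
$$
is symmetric in $y,z,w$. From now on we work in these coordinates, so that $e_1,e_2$ is the canonical basis and
$$
\beta=3\alpha_2B(e_1,e_1)+(\alpha_2-\alpha_1)B(e_2,e_2).
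$$
The norm and the inner product of $\X$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We abbreviate $L^p(0,T;L^q(0,L))$ to $L^pL^q$, also for vector functions. The space $H^{1/3}(0,T)$ carries the restriction norm.

\subsection{Linear Systems}
Let $\mathcal G_T=(H^{1/3}(0,T))^2\times(H^{1/3}(0,T))^2\times(L^2(0,T))^2$ and consider
\begin{equation}\label{lin}
w_t+Aw_{xxx}=f+g_x,\qquad \big(w(\cdot,0),w(\cdot,L),w_x(\cdot,L)\big)=\vec\ell,\qquad w(0,\cdot)=w_0 .
\end{equation}

\begin{proposition}\label{linear}
For $w_0\in\X$, $\vec\ell\in\mathcal G_T$, $f\in L^1L^2$ and $g\in L^2L^2$, problem \eqref{lin} has a unique solution in $X_T$, and
\begin{equation}\label{linest}
\|w\|_{X_T}\le C\big(\|w_0\|+\|\vec\ell\|_{\mathcal G_T}+\|f\|_{L^1L^2}+\|g\|_{L^2L^2}\big),
\end{equation}
with $C$ uniform for bounded $T$.

Suppose that $g=0$. Then $\partial_x^jw(\cdot,L)\in H^{\frac{1-j}3}(0,T)$ for $j=0,1,2$, with continuous dependence on the data. The same well-posedness and trace properties hold under the conditions \eqref{cg}. A solution of either problem solves the other one, with its own traces as boundary data.
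\end{proposition}

\begin{proof}
For $g=0$ this is \cite[Propositions 2.1--2.3 and Remark 2.4]{CRZ}, applied to each component after rescaling time; see also \cite{BSZ}. The first-order term present in \cite{CRZ} is absorbed in $f$ on short time intervals. When $\vec\ell=0$ and the data are smooth, the multiplier $(L+x)w$ gives
\begin{multline}\label{kato}
\int_0^L(L+x)|w(t)|^2dx+3\alpha_1\int_0^t\|w_x\|^2dt'\le\int_0^L(L+x)|w_0|^2dx\\
+2\int_0^t\!\!\int_0^L\Big((L+x)w\cdot f-\big((L+x)w\big)_x\cdot g\Big)dx\,dt'.
\end{multline}
By density, this defines and estimates the contribution of $g$, and \eqref{kato} remains true for all data with $\vec\ell=0$.
\end{proof}

We denote by $S_0(t)$ the strongly continuous semigroup associated with \eqref{lin}.

\subsection{Nonlinear System}
Since $\|w\|_{L^\infty}^2\le C\|w\|\|w\|_{H^1}$, on a time interval of length $\tau\le1$ we have $\|w\|_{L^2L^\infty}\le C\tau^{1/4}\|w\|_{X_\tau}$. Therefore
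\begin{equation}\label{prod}
\begin{gathered}
\|B(w,z)\|_{L^2L^2}+\|B(w,z)_x\|_{L^1L^2}\le C\tau^{1/4}\|w\|_{X_\tau}\|z\|_{X_\tau},\\
\|Rw_x\|_{L^1L^2}\le C\tau^{1/2}\|w\|_{X_\tau}.
\end{gathered}
\end{equation}
By the usual contraction argument, \eqref{sys} has a unique maximal solution under either set of boundary conditions. The set of data for which this solution belongs to $X_T$ is open, and on that set the solution is a $C^1$ function of the data.

We also need the perturbed problem
\begin{equation}\label{pert}
\begin{cases}
w_t+Aw_{xxx}+\big(Rw+2B(V,w)+B(w,w)\big)_x=f+g_x,\\
w(t,0)=w(t,L)=w_x(t,L)=0,\qquad w(0,\cdot)=w_0,
\end{cases}
\end{equation}
for $0<t<\tau\le1$. The next two lemmas are proved in Appendix \ref{app}.

\begin{lemma}\label{bound}
For each $M>0$ there are $c_M,K_M>0$ with the following property. If
$$
\|V\|_{L^2L^\infty}\le M,\qquad \|w_0\|+\|f\|_{L^1L^2}+\|g\|_{L^2L^2}\le\Lambda,\qquad \tau\Lambda^{4/3}\le c_M,
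$$
then \eqref{pert} has a unique solution in $X_\tau$, and $\|w\|_{X_\tau}\le K_M\Lambda$. The solution depends continuously on the data.
\end{lemma}

When $V=f=g=0$, the multiplier $w$ shows that $\|w(t)\|$ is nonincreasing. The solution is then global. We denote it by $S(t)w_0$ and call $S(t)$ the \emph{free flow}.

\begin{lemma}\label{compact}
Fix $\tau$. Let $(w^n)$ be a bounded sequence in $X_\tau$ of solutions of \eqref{pert} with data $w_0^n$, $V^n$, $g^n$ and $f=0$. Suppose that $w_0^n\wto w_0$ in $\X$, that $g^n\wto g$ in $L^2L^2$, and that $V^n\to0$ weakly-$*$ in $L^\infty L^\infty$. Then \eqref{pert} with data $w_0$, $g$ and $V=f=0$ has a solution $w\in X_\tau$, and $w^n(\tau)\wto w(\tau)$ in $\X$.

Moreover, $w_0^n\wto w_0$ implies that $S(t)w_0^n\to S(t)w_0$ strongly for every $t>0$.
\end{lemma}

\section{Approximate Controllability Properties}\label{approx}

In this section we assume \eqref{H} and consider \eqref{sys} with
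\begin{equation}\label{bc}
y(t,0)=0,\qquad \partial_x^{\iota}y(t,L)=h(t)\in\cP,\qquad \partial_x^{1-\iota}y(t,L)=0 .
\end{equation}
The value $\iota=0$ corresponds to Dirichlet controls and $\iota=1$ to Neumann controls. There are two cases.
\begin{itemize}
\item \textbf{Case A} (two controls): $\cP=\R^2$.
\item \textbf{Case B} (one control): $\cP=\R p$ with $p_1p_2\ne0$, and $\alpha_2/\alpha_1$ lies outside the finite set $\mathcal F$ of Lemma \ref{caseB}.
\end{itemize}
Throughout, $\Sigma$ denotes a compact metric space of parameters. Our aim is the following result.

\begin{proposition}\label{ac}
In Cases A and B, let $T>0$, $\varepsilon>0$, $y_0\in\X$ and $z\in C(\Sigma;\X)$. There is a continuous map $\sigma\mapsto h^\sigma\in H_0^1(0,T;\cP)$ such that the solutions $y^\sigma$ of \eqref{sys}, \eqref{bc} issued from $y_0$ belong to $X_T$ and satisfy
$$
\|y^\sigma(T)-z(\sigma)\|<\varepsilon\qquad\text{for all }\sigma\in\Sigma.
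$$
\end{proposition}

\subsection{Attainable families}
Let $z\in C(\Sigma;\X)$ and $T>0$. Consider all maps $\sigma\mapsto y^\sigma(\tau)$, where $0<\tau<T$, the control $h^\sigma\in H^1_0(0,\tau;\cP)$ is continuous in $\sigma$, and $y^\sigma\in X_\tau$ is the solution issued from $z(\sigma)$. Let $\A_T(z)$ be the closure of this set in $C(\Sigma;\X)$, and put
$$
\A(z)=\bigcap_{T>0}\A_T(z).
$$
Let $\E$ be the set of all $J\in\X$ such that $z+\gamma J\in\A(z)$ for every $\Sigma$, every $z\in C(\Sigma;\X)$ and every $\gamma\in C(\Sigma;\R)$.

\begin{lemma}\label{rules}
The following properties hold.
\begin{enumerate}
\item[(a)] If $z'\in\A_T(z)$ and $z''\in\A_{T'}(z')$, then $z''\in\A_{T+T'}(z)$.
\item[(b)] Let $z_n\in\A_T(z)$ and $z'\in C(\Sigma;\X)$. If $z_n(\sigma_n)\wto z'(\sigma)$ whenever $\sigma_n\to\sigma$, then $z'\in\A_{T'}(z)$ for every $T'>T$.
\item[(c)] $\E$ is a closed subspace of $\X$, and $z+J\in\A(z)$ for every $J\in C(\Sigma;\E)$.
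\end{enumerate}
\end{lemma}

\begin{proof}
For (a), first choose controls that lead from $z'$ close to $z''$. By continuous dependence and the compactness of $\Sigma$, they do the same for every family sufficiently close to $z'$. Then choose controls that lead from $z$ to such a family, and concatenate.

For (b), let $0<t<T'-T$. By (a), $S(t)z_n\in\A_{T'}(z)$. By Lemma \ref{compact} and the compactness of $\Sigma$, $S(t)z_n\to S(t)z'$ uniformly on $\Sigma$. Finally, $S(t)z'\to z'$ uniformly as $t\to0$.

The first assertion of (c) follows from (a) and the closedness of $\A(z)$. For the second, use a partition of unity to approximate $J$ uniformly by finite sums $\sum_l\gamma_l(\sigma)J_l$ with $J_l\in\E$.
\end{proof}

We shall prove that $\E=\X$.

\subsection{Resonant wave packets}
A \emph{mode} is a pair $m=(j,k)$ with $j\in\{1,2\}$ and $k\in\R\setminus\{0\}$. We call $j$ its family, write $-m=(j,-k)$, and set
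$$
e_m=e_j,\quad k_m=k,\quad \omega_m=\alpha_jk^3,\quad \nu_m=3\alpha_jk^2,\quad \mu_m^\pm=\tfrac12\big(\pm\sqrt3\,|k|-ik\big).
$$
The function $e^{i\omega_mt+\mu x}e_m$ solves $y_t+Ay_{xxx}=0$ for $\mu=ik_m$ and for $\mu=\mu_m^\pm$. Put
$$
\varrho_m=-(ik_m/\mu_m^+)^{1-\iota},\qquad \kappa_m=(ik_m)^\iota+\varrho_m(\mu_m^+)^\iota\ne0 .
$$
At $x=0$, the derivative of order $1-\iota$ of $e^{ik_mx}+\varrho_me^{\mu_m^+x}$ vanishes, and its derivative of order $\iota$ equals $\kappa_m$.

A \emph{triad} is a triple of modes, not necessarily distinct, whose wave numbers $k_m$ add up to zero and whose frequencies $\omega_m$ add up to zero. A finite set $\M=-\M$ of modes is \emph{closed} if it contains the third member of every triad of which it contains two members.

Fix a closed set $\M$. A \emph{profile} is a collection $\phi=(\phi_m)_{m\in\M}$ of functions in $C_c^\infty(\R;\C)$ such that $\phi_{-m}=\overline{\phi_m}$ and
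\begin{equation}\label{compat}
\sum_{m\in\M:\ \omega_m=\omega}\kappa_m\phi_m(s)e_m\in\cP+i\cP\qquad\text{for all }s,\omega\in\R .
\end{equation}
With a profile we associate the amplitude equations
\begin{equation}\label{amp}
(\partial_s-\nu_m\partial_x)\psi_m+ik_mQ_m(\psi)=0,\qquad \psi_m(s,L)=\phi_m(s),
\end{equation}
on $\R\times[0,L]$. Here
$$
Q_m(\psi)=\sum\big(B(e_{m'},e_{m''})\cdot e_m\big)\psi_{m'}\psi_{m''},
$$
and the sum runs over the ordered pairs $(m',m'')\in\M^2$ for which $(-m,m',m'')$ is a triad. The integral form of \eqref{amp} is
\begin{equation}\label{ampint}
\psi_m(s,x)=\phi_m\Big(s-\frac{L-x}{\nu_m}\Big)-\frac{ik_m}{\nu_m}\int_x^LQ_m(\psi)\Big(s-\frac{x'-x}{\nu_m},x'\Big)dx'.
\end{equation}
There is $\delta_0>0$ such that, for $\|\phi\|_{L^\infty}\le\delta_0$, this equation is solved by contraction in the uniform norm. The solution satisfies $\psi_{-m}=\overline{\psi_m}$. It is smooth, because its derivatives in $s$ solve linear Volterra equations and its derivatives in $x$ are given by \eqref{amp}. If $\phi$ is supported in $[s_0,s_1]$, then all the iterates, and hence $\psi$, are supported in
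$$
s_0\le s\le s_1+(L-x)/\min_m\nu_m.
$$
Define
\begin{equation}\label{jump}
\begin{aligned}
J[\phi]&=-\sum_{m\in\M}B(e_m,e_m)\,\partial_x\int_\R|\psi_m|^2ds\\
&=\sum_{m\in\M}\frac{2k_m}{\nu_m}B(e_m,e_m)\,\im\int_\R\overline{\psi_m}\,Q_m(\psi)\,ds .
\end{aligned}
\end{equation}
The second expression is obtained by multiplying \eqref{amp} by $\overline{\psi_m}$ and integrating in $s$.

\begin{proposition}\label{pulse}
Let $\phi^\sigma$, $\sigma\in\Sigma$, be profiles with $\|\phi^\sigma\|_{L^\infty}\le\delta_0$. Suppose that they are supported in a fixed compact interval and are continuous in $\sigma$ for the $C^\infty$ topology. Then, for every $z\in C(\Sigma;\X)$, the family $z(\sigma)+J[\phi^\sigma]$ belongs to $\A(z)$.
\end{proposition}

\begin{proof}
All estimates below are uniform in $\sigma$, which we omit. After a translation in $s$, the $\psi_m$ are supported in $(0,s_*)\times[0,L]$ for some $s_*$. For large $\lambda$, put $s=\lambda^2t$ and $\tau=s_*\lambda^{-2}$. On $(0,\tau)$ we use the control
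$$
h^\lambda(t)=\lambda^{1+\iota}\sum_{m\in\M}\kappa_m\phi_m(s)e^{i\lambda^3\omega_mt}e_m .
$$
It is real and, by \eqref{compat}, belongs to $C_c^\infty(0,\tau;\cP)$.

\smallskip\noindent\emph{Step 1: an approximate solution.}
Let $\mathcal N(y)$ denote the left-hand side of \eqref{sys}. Define the real function
\begin{multline*}
W_0=\lambda\sum_{m\in\M}e^{i\lambda^3\omega_mt}\Big[\psi_m(s,x)e^{i\lambda k_m(x-L)}+\varrho_m\phi_m(s)e^{\lambda\mu_m^+(x-L)}\\
-\psi_m(s,0)e^{-i\lambda k_mL}e^{\lambda\mu_m^-x}\Big]e_m .
\end{multline*}
The first term in the bracket is a travelling wave and the other two are boundary layers. The terms of order $\lambda^4$ in $\mathcal N(W_0)$ cancel. We now remove those of order $\lambda^3$.

The travelling waves contribute the linear terms with amplitudes $\lambda^3(\partial_s-\nu_m\partial_x)\psi_m$. For each $m',m''\in\M$ and $j\in\{1,2\}$, they also contribute the quadratic term
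$$
\lambda^3F(s,x)e^{i\lambda k(x-L)+i\lambda^3\omega t}e_j,\qquad F=ik\big(B(e_{m'},e_{m''})\cdot e_j\big)\psi_{m'}\psi_{m''},
$$
where $k=k_{m'}+k_{m''}$ and $\omega=\omega_{m'}+\omega_{m''}$. There are three possibilities.
\begin{itemize}
\item If $k=0$, the term vanishes.
\item If $k\ne0$ and $\omega=\alpha_jk^3$, then $(j,k)\in\M$ because $\M$ is closed. By \eqref{amp}, these terms cancel the linear ones.
\item Otherwise, the term is cancelled, up to $O(\lambda^2)$, by applying $\partial_t+A\partial_x^3$ to the corrector
$$
\frac{iF(s,x)}{\omega-\alpha_jk^3}\,e^{i\lambda k(x-L)+i\lambda^3\omega t}e_j .
$$
\end{itemize}

Every other term of order $\lambda^3$ contains a boundary layer. Products of layers at opposite endpoints are exponentially small. In a term that contains a layer at $x_0\in\{0,L\}$, we may replace $\psi_m(s,x)$ by $\psi_m(s,x_0)$. The error is $O(\lambda^3|x-x_0|e^{-c'\lambda|x-x_0|})=O(\lambda^2)$, for some $c'>0$. We are left with finitely many terms
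$$
\lambda^3F(s)e^{i\lambda^3\omega t}e^{\mu\xi}e_j,\qquad \xi=\lambda(x-x_0).
$$
Here $\omega$ and $\mu$ do not depend on $\lambda$, the factor $e^{\mu\xi}$ decays into the interval, and $F$ and its derivatives are bounded uniformly in $\lambda$. Choose a polynomial $P$ with $(i\omega+\alpha_j\partial_\xi^3)(Pe^{\mu\xi})=e^{\mu\xi}$. The corrector $-F(s)e^{i\lambda^3\omega t}P(\xi)e^{\mu\xi}e_j$ cancels the term up to $O(\lambda^2)$.

Let $W_1$ be the real part of the sum of all the correctors, and let $W=W_0+W_1$. Both $W_0$ and $W_1$ vanish near $t=0$ and $t=\tau$, and
$$
|W_0|\le C\lambda,\quad |\partial_xW_0|\le C\lambda^2,\quad |W_1|\le C,\quad|\partial_xW_1|\le C\lambda,\quad|\partial_tW_1|\le C\lambda^3 .
$$
The nonlinear terms that contain $W_1$ are therefore $O(\lambda^2)$. Hence $|\mathcal N(W)|\le C\lambda^2$. Since $\tau=s_*\lambda^{-2}$, we get
\begin{equation}\label{West}
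\|W\|_{L^2L^\infty}+\|\mathcal N(W)\|_{L^1L^2}\le C .
\end{equation}

\smallskip\noindent\emph{Step 2: the exact solution.}
Let $\vec\ell$ be the difference between the boundary data \eqref{bc}, with $h=h^\lambda$, and the corresponding traces of $W$. It has compact support in $(0,\tau)$. By the choice of the layers, its two Dirichlet components are $O(1)$, with time derivatives $O(\lambda^3)$. Their norms are thus $O(\lambda^{-1})$ in $L^2(\R)$ and $O(\lambda^2)$ in $H^1(\R)$. By interpolation they are $O(1)$ in $H^{1/3}(\R)$. The Neumann component is $O(\lambda)$, hence $O(1)$ in $L^2(\R)$.

Let $W_2$ solve \eqref{lin} with boundary data $\vec\ell$ and with all other data zero. By \eqref{linest}, $\|W_2\|_{X_\tau}\le C$. Now consider \eqref{pert} with
$$
w_0=z(\sigma),\quad V=W+W_2,\quad f=-\mathcal N(W),\quad g=-RW_2-2B(W,W_2)-B(W_2,W_2).
$$
By \eqref{prod} and \eqref{West}, the numbers $M$ and $\Lambda$ in Lemma \ref{bound} can be taken independent of $\lambda$. Since $\tau\to0$, the lemma gives, for large $\lambda$, a solution $w$ that is bounded in $X_\tau$. Then $y=V+w$ is the solution of \eqref{sys}, \eqref{bc} with control $h^\lambda$ and initial state $z(\sigma)$, and
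\begin{equation}\label{close}
\sup_{0\le t\le\tau}\|y(t)-W_0(t)\|\le C .
\end{equation}
In particular, $\|y(\tau)\|\le C$.

\smallskip\noindent\emph{Step 3: the weak limit.}
For $\chi\in C_c^\infty(0,L;\R^2)$, equation \eqref{sys} and estimate \eqref{close} give
\begin{align*}
\langle y(\tau)-z(\sigma),\chi\rangle&=\int_0^\tau\big(\langle Ay,\chi'''\rangle+\langle Ry+B(y,y),\chi'\rangle\big)dt\\
&=\int_0^{s_*}\langle\lambda^{-2}B(W_0,W_0),\chi'\rangle\,ds+O(\lambda^{-1}).
\end{align*}
The layers are exponentially small on the support of $\chi$. The product of the travelling waves $m'$ and $m''$ carries the factor $e^{i\lambda(k(x-L)+\omega s)}$, with $k$ and $\omega$ as in Step 1. An integration by parts shows that its contribution is $O(\lambda^{-1})$ unless $k=\omega=0$. Since $\alpha_1\ne\alpha_2$, this happens only for $m''=-m'$. Therefore
$$
\langle y(\tau)-z(\sigma),\chi\rangle=\langle J[\phi^\sigma],\chi\rangle+O(\lambda^{-1}).
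$$
As $y(\tau)$ is bounded and $\tau\to0$, Lemma \ref{rules}(b) completes the proof.
\end{proof}

We now list the triads. Put $\rho=\alpha_2/\alpha_1>1$ and define $\theta\in(0,1)$ by
\begin{equation}\label{theta}
\theta+\frac1\theta=\frac{2\rho+1}{\rho-1}.
\end{equation}
Equivalent forms of this equation are
\begin{equation}\label{theta2}
\frac{(1-\theta)^2}{\theta}=\frac3{\rho-1}\qquad\text{and}\qquad \alpha_2(1-\theta)^3=\alpha_1(1-\theta^3).
\end{equation}
Three modes of one family never form a triad, because $k+k'+k''=0$ implies $k^3+k'^3+k''^3=3kk'k''\ne0$. A triad therefore consists of $(j,k)$, $(j,k')$ and $(j',-k-k')$ with $j'\ne j$ and
$$
\alpha_j(k^2-kk'+k'^2)=\alpha_{j'}(k+k')^2.
$$
Solving for $k'/k$, we find two types.
\begin{itemize}
\item \emph{Type I} ($j=1$). These triads are obtained from
$$
m_1=(1,1),\qquad m_2=(1,-\theta),\qquad m_3=(2,\theta-1)
$$
by multiplying the three wave numbers by some $k\ne0$.
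\item \emph{Type II} ($j=2$). The ratio $\vartheta=k'/k$ satisfies
\begin{equation}\label{vartheta}
\vartheta+\frac1\vartheta=\frac{\rho+2}{\rho-1}=\theta+\frac1\theta-1 .
\end{equation}
Such triads exist only if $\rho\le4$. In that case $\vartheta>0$ and $\theta<1/2$, and $\vartheta=1$ exactly when $\rho=4$.
\end{itemize}
We need to isolate the triad $(m_1,m_2,m_3)$ in the following sense.
\begin{itemize}
\item[(R)] There is a closed set $\M$ containing $m_1,m_2,m_3$, and a real-linear rule that extends arbitrary $\phi_{m_1},\phi_{m_2},\phi_{m_3}\in C_c^\infty(\R;\C)$, pointwise in $s$, to a profile $\phi$. Moreover, every triad in $\M$, other than $\pm(m_1,m_2,m_3)$ and their permutations, contains a mode $m$ with $\phi_m=0$.
\end{itemize}

\subsection{Case A: resonances for two controls}

\begin{lemma}\label{caseA}
If $\cP=\R^2$, then {\rm(R)} holds for every $\rho>1$.
\end{lemma}

\begin{proof}
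Condition \eqref{compat} is void. Let $\M=\{\pm m_1,\pm m_2,\pm m_3\}$. If $\rho=4$, add the modes $\pm(1,2-2\theta)$ and give them the profile zero. Consider a triad with two members in $\M$.

Suppose that it is of type I, with factor $k$. If its member of the second family lies in $\M$, then $|k|=1$. Otherwise $|k|$ and $\theta|k|$ both lie in $\{\theta,1\}$, or in $\{\theta,1,2-2\theta\}$ when $\rho=4$. In the latter case $\theta=(3-\sqrt5)/2$, and neither $\theta/(2-2\theta)$ nor $1/(2-2\theta)$ equals $\theta$. Hence $|k|=1$ in all cases.

Suppose that it is of type II. At least one of its members of the second family lies in $\M$. Up to sign, the triad is therefore $(2,1-\theta)$, $(2,k')$, $(1,\theta-1-k')$ with $k'>0$. If $\rho=4$, then $k'=1-\theta$, so the triad lies in $\M$ and contains an added mode. If $\rho<4$, then $k'\ne1-\theta$, so the third member must lie in $\M$. Since $\theta<1/2$, this forces $k'=\theta$. The relation between the frequencies becomes $\alpha_2(1-\theta)^3+\alpha_2\theta^3=\alpha_1$, which contradicts \eqref{theta2}.
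\end{proof}

\subsection{Case B: resonances for one control}
A single input excites both families at each frequency, so a larger set of modes is needed.

\begin{lemma}\label{caseB}
There is a finite set $\mathcal F\subset(1,\infty)$ such that {\rm(R)} holds whenever $\rho\notin\mathcal F$ and $\cP=\R p$ with $p_1p_2\ne0$.
\end{lemma}

\begin{proof}
The map $\rho\mapsto\theta$ is one-to-one, so it suffices to exclude finitely many $\theta$. Put $q=\theta^3$ and $(\Omega_1,\Omega_2,\Omega_3)=(1,q,1-q)$. Then $|\omega_{m_l}|=\alpha_1\Omega_l$. We exclude $q=1/2$, so that the $\Omega_l$ are distinct. Let $\M$ consist of the twelve modes with $|\omega_m|\in\{\alpha_1\Omega_1,\alpha_1\Omega_2,\alpha_1\Omega_3\}$.

Put $\phi_{-m_l}=\overline{\phi_{m_l}}$. For $m=\pm m_l$, let $m^*$ be the mode of the other family with the same frequency, and set
$$
\phi_{m^*}=\frac{\kappa_m\,(p\cdot e_{m^*})}{\kappa_{m^*}\,(p\cdot e_m)}\,\phi_m .
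$$
This defines a profile. It remains to show that, for all but finitely many $\theta$, the only triads with two members in $\M$ are $\pm(m_1,m_2,m_3)$.

Consider such a triad of type I, with $|k|\ne1$. Then $|k|^3\Omega_l=\Omega_{l'}$ and $|k|^3\Omega_n=\Omega_{n'}$ for some indices with $l\ne n$ and $l\ne l'$. Hence $\Omega_{l'}\Omega_n=\Omega_l\Omega_{n'}$. The six products $\Omega_l\Omega_n$, $l\le n$, are distinct polynomials in $q$. This equation is therefore not an identity, and it has finitely many solutions.

For a triad of type II, the numbers $|\omega_m|$ are proportional to $1$, $\vartheta^3$ and $1+\vartheta^3$. If two members lie in $\M$, then one of $\vartheta^3$, $1+\vartheta^3$, $1+\vartheta^{-3}$ equals some $\Omega_l/\Omega_n$. Thus $\vartheta^3+\vartheta^{-3}$ equals one of finitely many rational functions of $\theta^3$. On the other hand, \eqref{vartheta} gives
$$
\vartheta^3+\vartheta^{-3}=(\theta+\theta^{-1})^3-3(\theta+\theta^{-1})^2+2 .
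$$
This Laurent polynomial contains the term $-3\theta^2$, so it is not a rational function of $\theta^3$. Again only finitely many $\theta$ are possible.
\end{proof}

\subsection{Generation of all directions}

\begin{lemma}\label{first}
In Cases A and B, $F\beta\in\E$ for every real $F\in L^2(0,L)$.
\end{lemma}

\begin{proof}
Let $\phi$ be a profile given by (R). By \eqref{ampint}, the amplitudes associated with $\delta\phi$ are $\delta\phi_m(s-(L-x)/\nu_m)+O(\delta^2)$, with supports in a fixed compact set. At order $\delta^3$, only the triads $\pm(m_1,m_2,m_3)$ contribute to \eqref{jump}. Hence, uniformly in $x$,
$$
J[\delta\phi]=-8n_{112}\,\delta^3I(x)\sum_{l=1}^3\frac{k_{m_l}}{\nu_{m_l}}B(e_{m_l},e_{m_l})+O(\delta^4),
$$
where
$$
I(x)=\im\int_\R\prod_{l=1}^3\phi_{m_l}\Big(s-\frac{L-x}{\nu_{m_l}}\Big)ds .
$$
By \eqref{theta2},
$$
\sum_{l=1}^3\frac{k_{m_l}}{\nu_{m_l}}B(e_{m_l},e_{m_l})=-\frac{1-\theta}{3\alpha_1\theta}B(e_1,e_1)-\frac{B(e_2,e_2)}{3\alpha_2(1-\theta)}=-\frac{\beta}{3\alpha_2(\alpha_2-\alpha_1)(1-\theta)} .
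$$
Thus $J[\delta\phi]=C_*\delta^3I\beta+O(\delta^4)$, with $C_*\ne0$ by \eqref{H}.

Let $\gamma\in C(\Sigma;\R)$ and let $\eta_1,\eta_2\in C_c^\infty(\R;\R)$. Take $\phi_{m_1}=i\gamma(\sigma)\eta_1$ and $\phi_{m_2}=\eta_2$. Take $\phi_{m_3}$ equal to $1$ on a sufficiently large interval. Then $I=\gamma F$, where
$$
F(x)=\int_\R\eta_1\big(s+d(L-x)\big)\eta_2(s)\,ds,\qquad d=\frac1{\nu_{m_2}}-\frac1{\nu_{m_1}}>0 .
$$
Apply Proposition \ref{pulse} $n$ times in succession, with $\delta=n^{-1/3}$. We find that $\A(z)$ contains
$$
z+nJ[\delta\phi^\sigma]=z+C_*\gamma F\beta+O(n^{-1/3}).
$$
Letting $n\to\infty$ gives $F\beta\in\E$. These functions $F$ are dense in $L^2(0,L)$, as one sees by letting $\eta_2$ tend to a Dirac mass.
\end{proof}

\begin{lemma}\label{second}
In Cases A and B, $\E=\X$.
\end{lemma}

\begin{proof}
For $\omega\in\R$, put $\pi(\omega)=\big((\omega-\alpha_2)\beta_1,(\omega-\alpha_1)\beta_2\big)$. We first choose $\omega$ so that $\beta':=B(\pi(\omega),\pi(\omega))$ is not collinear with $\beta$. Recall that $\beta_1\ne0$ by \eqref{H}.

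If $\beta_2=0$, any $\omega\ne\alpha_2$ will do, because $B(e_1,e_1)\cdot e_2=n_{112}\ne0$. If $\beta_2\ne0$, the vectors $\pi(\omega)$ are pairwise non-collinear. Were there no suitable $\omega$, the quadratic form $y\mapsto\beta^\perp\cdot B(y,y)$ would vanish identically. Then $N$ would be constant along one direction, hence the cube of a linear form. This means that $6N=(b^{1/3}u+v)^3$, which the last condition in \eqref{H} excludes.

By Lemma \ref{first}, it now suffices to prove that $F'\beta'\in\E$ for every real $F\in C^\infty[0,L]$. Fix $z$ and $\gamma$, and choose a constant $K$ with $K+\gamma F\ge1$ on $\Sigma\times[0,L]$. Let $\tau>0$ be small. All estimates below are uniform in $\sigma$.

\smallskip\noindent\emph{Step 1: an oscillation sustained by a force along $\beta$.}
Take $\chi_n\in C_c^\infty((0,\tau)\times(0,L))$ with $0\le\chi_n\le1$ and $\chi_n\to1$ almost everywhere. Put
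$$
\varphi_n=\chi_n\sqrt{2(K+\gamma F)/\tau},\qquad Y_n=\lambda_n^{-3}\varphi_n\sin(\lambda_nx+\lambda_n^3\omega t),
$$
$$
U^n=\big(\beta_1(\partial_t+\alpha_2\partial_x^3)Y_n,\ \beta_2(\partial_t+\alpha_1\partial_x^3)Y_n\big).
$$
Then $(\partial_t+A\partial_x^3)U^n=H_n\beta$, where $H_n=(\partial_t+\alpha_1\partial_x^3)(\partial_t+\alpha_2\partial_x^3)Y_n$. Choose $\lambda_n\ge n$ so large that
$$
\big|U^n-\varphi_n\cos(\lambda_nx+\lambda_n^3\omega t)\,\pi(\omega)\big|\le1/n .
$$

\smallskip\noindent\emph{Step 2: replacing the force by jumps.}
Given a partition $0=t_0<\dots<t_{l_n}=\tau$, set
$$
Z^n(t)=\beta\int_{t_l}^tH_n\,dt'\qquad\text{for }t_l\le t<t_{l+1}.
$$
Take the partition so fine that $|Z^n|+|Z^n_{xx}|\le1/n$. Put
$$
V^n=U^n-Z^n,\qquad g^n=AZ^n_{xx}-RV^n-B(V^n,V^n).
$$
We have $\|V^n\|_{L^2L^\infty}\le C$ and $\|g^n\|_{L^2L^2}\le C\tau^{-1/2}$, with $C$ independent of $n$ and $\tau$. Since $\tau(\tau^{-1/2})^{4/3}=\tau^{1/3}$, Lemma \ref{bound} applies for all small $\tau$. It gives solutions $w^n$ of \eqref{pert} with data $z(\sigma)$, $V^n$, $g^n$ and $f=0$, which are bounded in $X_\tau$ uniformly in $n$.

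On each $(t_l,t_{l+1})$ we have $(\partial_t+A\partial_x^3)V^n=-AZ^n_{xxx}$, and $V^n$ has compact support in $x$. Hence $w^n+V^n$ follows the free flow on that interval. It starts from $z(\sigma)$, and at time $t_{l+1}$ it jumps by $\beta\int_{t_l}^{t_{l+1}}H_n\,dt$. After the last jump it equals $w^n(\tau)$. By Lemma \ref{first}, the jumps belong to $C(\Sigma;\E)$. Lemma \ref{rules}(a) and (c) then give $w^n(\tau)\in\A_{2\tau}(z)$.

\smallskip\noindent\emph{Step 3: passage to the limit.}
Let $n\to\infty$ with $\tau$ fixed, along any sequence $\sigma_n\to\sigma$. Then $V^n\to0$ weakly-$*$ in $L^\infty L^\infty$, and $g^n\wto-\tau^{-1}(K+\gamma F)\beta'$ in $L^2L^2$. Let $w^\tau$ solve \eqref{pert} with $w_0=z(\sigma)$, $V=g=0$ and $f=-\tau^{-1}\gamma F'\beta'$. By Lemmas \ref{compact} and \ref{rules}(b), $w^\tau(\tau)\in\A_{3\tau}(z)$.

Finally, $\|f\|_{L^1L^2}$ does not depend on $\tau$, so $\|w^\tau\|_{X_\tau}$ stays bounded as $\tau\to0$. By Duhamel's formula and \eqref{prod},
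$$
w^\tau(\tau)=S_0(\tau)z-\frac\gamma\tau\int_0^\tau S_0(t)(F'\beta')\,dt+O(\tau^{1/4})\longrightarrow z-\gamma F'\beta'
$$
uniformly on $\Sigma$. Hence $z-\gamma F'\beta'\in\A(z)$, as required.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ac}]
By Lemmas \ref{second} and \ref{rules}(c), $z\in\A(0)$. Hence there is a continuous family of controls that leads from $0$ to within $\varepsilon/2$ of $z(\sigma)$, in a time $\tau_1<T/2$. Since $\Sigma$ is compact, there is $\eta>0$ such that the same controls lead from every state of norm at most $\eta$ to within $\varepsilon$ of $z(\sigma)$.

Likewise $0\in\A(y_0)$, so one control takes $y_0$ into the ball of radius $\eta$ in a time $\tau_2<T/2$. On $(\tau_2,T-\tau_1)$ we use the zero control, which keeps the state in this ball.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{one}}]
One active input in \eqref{dn} corresponds to \eqref{bc} with $\cP=\R p$, where $p$ is the vector of coordinates of $(u,v)=(1,0)$ or $(u,v)=(0,1)$ in the basis $e_1,e_2$. Since $a\ne0$, neither of these two vectors is an eigenvector of $G^{-1}D$. Thus $p_1p_2\ne0$. Apply Proposition \ref{ac} with $\Sigma$ reduced to a point.
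\end{proof}

\section{Exact Controllability}\label{exact}

In the first two subsections $\cP=\R^2$, and the controls in \eqref{bc} are taken in
$$
\mathcal U_\tau=H^{\frac{1-\iota}3}(0,\tau;\R^2).
$$

\subsection{Linear System}
We use one known result about a single equation. Consider $w_t+w_x+w_{xxx}=0$ on $(0,L')$, with zero initial state and the scalar version of \eqref{bc}. If $L'$ lies outside a countable set, then for every $\tau>0$ the map $h\mapsto w(\tau)$ sends $H^{\frac{1-\iota}3}(0,\tau)$ onto $L^2(0,L')$. For $\iota=1$ this is due to Rosier \cite{Ro}. For $\iota=0$ it is due to Glass and Guerrero \cite{GlGu}, and to \cite{CRZ} for controls in $H^{1/3}$; see also \cite[Theorem 1.4 and Section 5]{Ng}.

\begin{lemma}\label{fred}
Let $\tau>0$ and $\bar y\in X_\tau$, and let $R'$ be a constant matrix. Let $w$ solve
$$
w_t+Aw_{xxx}+\big(R'w+2B(\bar y,w)\big)_x=0,\qquad w(0,\cdot)=0,
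$$
with the conditions \eqref{bc}. Then the map $h\mapsto w(\tau)$, from $\mathcal U_\tau$ to $\X$, has closed range of finite codimension.
\end{lemma}

\begin{proof}
If $h$ is bounded in $\mathcal U_\tau$, then $w$ is bounded in $X_\tau$ and $w_t$ is bounded in $L^2(0,\tau;H^{-2})$. By the Aubin--Lions lemma, $h\mapsto w$ is compact with values in $L^2L^\infty$. Hence $h\mapsto R'w+2B(\bar y,w)$ is compact with values in $L^2L^2$. By \eqref{linest}, the maps $h\mapsto w(\tau)$ for any two pairs $(R',\bar y)$ differ by a compact operator.

Take $\bar y=0$ and $R'=\nu A$, with $\nu>0$ such that $\sqrt\nu L$ lies outside the countable set above. The system then splits, and after rescaling $x$ and $t$ in each equation we see that the map is onto. A compact perturbation of a surjective operator has closed range of finite codimension.
\end{proof}

\begin{lemma}\label{back}
There are $\tau_0,C_0>0$ and, for $0<\tau\le\tau_0$, linear maps $P_\tau:\X\to X_\tau$ of norm at most $C_0$ with the following property. For each $\zeta\in\X$, the function $w=P_\tau\zeta$ solves $w_t+Aw_{xxx}=0$, satisfies \eqref{bc} for some $h\in\mathcal U_\tau$, and has $w(\tau)=\zeta$.
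\end{lemma}

\begin{proof}
Let $\mathcal Y_\tau$ be the space of values at time $\tau$ of such solutions, the initial state and the control being arbitrary. By Lemma \ref{fred} it contains a closed subspace of finite codimension, so it is itself closed and of finite codimension. Restricting solutions to a final time interval shows that $\mathcal Y_\tau\subset\mathcal Y_{\tau'}$ for $\tau'<\tau$. Hence $\mathcal Y_\tau$ is constant on some interval $(0,\tau_0]$.

This space contains $S_0(\tau)\zeta$ for all $\zeta\in\X$ and all $\tau\le\tau_0$. It is therefore dense, and so equal to $\X$. A bounded right inverse of the map $(w(0),h)\mapsto w(\tau_0)$ defines $P_{\tau_0}$. We obtain $P_\tau$ by restriction to $(\tau_0-\tau,\tau_0)$ and translation.
\end{proof}

\subsection{Nonlinear System}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Let $y_0,y_T\in\X$. We first treat (ii) and (iii), that is, the conditions \eqref{bc} with $\iota=0$ and $\iota=1$. Let $\Phi_\tau(z,h)$ be the value at time $\tau$ of the solution of \eqref{sys}, \eqref{bc} issued from $z$. This is a $C^1$ map on an open subset of $\X\times\mathcal U_\tau$.

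\smallskip\noindent\emph{Step 1: a trajectory that ends at $y_T$.}
For $y\in X_\tau$, let $\mathcal Ky$ solve \eqref{lin} with $f=-(Ry+B(y,y))_x$ and with all other data zero. By \eqref{linest} and \eqref{prod}, the map
$$
y\longmapsto P_\tau\big(y_T-(\mathcal Ky)(\tau)\big)+\mathcal Ky
$$
is a contraction of the closed ball of radius $C_0\|y_T\|+1$ in $X_\tau$, provided that $\tau<T$ is small. Its fixed point $\bar y$ solves \eqref{sys}, \eqref{bc} for some control $\bar h$, and $\bar y(\tau)=y_T$. With $\bar z=\bar y(0)$, we have $\Phi_\tau(\bar z,\bar h)=y_T$.

For small $\tau$, the same argument applies to the linear source $-(Ry+2B(\bar y,y))_x$ and to an arbitrary final state. It shows that the differential of $\Phi_\tau$ at $(\bar z,\bar h)$ is onto. We fix such a $\tau$.

\smallskip\noindent\emph{Step 2: reduction to finite dimension.}
By Lemma \ref{fred}, the range of $\partial_h\Phi_\tau(\bar z,\bar h)$ has finite codimension. Hence there is a finite-dimensional space $\mathcal Z\subset\X$ such that the differential is already onto from $\mathcal Z\times\mathcal U_\tau$. The implicit function theorem gives $\varepsilon>0$ and continuous maps $\xi\mapsto\zeta(\xi)\in\mathcal Z$ and $\xi\mapsto h(\xi)\in\mathcal U_\tau$, defined for $\xi\in\X$ with $\|\xi\|\le\varepsilon$, such that
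\begin{equation}\label{ift}
\Phi_\tau\big(\bar z+\zeta(\xi)+\xi,\,h(\xi)\big)=y_T,\qquad\|\zeta(\xi)\|\le1 .
\end{equation}

\smallskip\noindent\emph{Step 3: the fixed point.}
Let $\Sigma$ be the closed unit ball of $\mathcal Z$. Apply Proposition \ref{ac} in time $T-\tau$ with $z(\sigma)=\bar z+\sigma$. We obtain solutions issued from $y_0$ with
$$
y^\sigma(T-\tau)=\bar z+\sigma+\xi(\sigma),\qquad\|\xi(\sigma)\|<\varepsilon,
$$
where $\xi(\sigma)$ is continuous in $\sigma$. By Brouwer's theorem there is $\sigma\in\Sigma$ with $\sigma=\zeta(\xi(\sigma))$. For this $\sigma$, identity \eqref{ift} says that the control $h(\xi(\sigma))$ leads from $y^\sigma(T-\tau)$ to $y_T$. The concatenated control belongs to $\mathcal U_T$, because $(1-\iota)/3<1/2$. This proves (ii) and (iii).

\smallskip\noindent\emph{Step 4: the conditions \eqref{cg}.}
Let $(u,v)\in X_T$ be the solution found in (ii). Its nonlinear and first-order terms belong to $L^1L^2$. By Proposition \ref{linear}, $h_2=u_{xx}(\cdot,L)$ and $g_2=v_{xx}(\cdot,L)$ belong to $H^{-1/3}(0,T)$. By the same proposition, $(u,v)$ is the solution of \eqref{gg}, \eqref{cg} with these two inputs and with $h_0=g_0=h_1=g_1=0$. This proves (i).
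\end{proof}

\subsection{Failure with one control at the right endpoint}

\begin{proof}[\textbf{Proof of Theorem \ref{neg}}]
In each configuration considered, one of the traces $\partial_x^{2-l}y(\cdot,L)$, $l=0,1,2$, is not prescribed. Call its index $l_0$, so that $l_0=2$ for \eqref{cg} and $l_0=0$ for \eqref{dn}. A second trace, of index $l_1$, is a scalar function times a fixed vector $p$. The third trace vanishes.

Let $\mathcal R_M$ be the set of values $y(T)$ of the solutions for which $\|y\|_{X_T}$ and the norms of the inputs are at most $M$. It suffices to show that each $\mathcal R_M$ is nowhere dense. By Proposition \ref{linear}, $y_x(\cdot,L)$ is bounded in $L^2(0,T)$ for these solutions.

For $j=1,2$, let $k_j=\alpha_j^{-1/3}$, $\nu_j=3\alpha_jk_j^2$ and $\mu_j=\frac12(\sqrt3-i)k_j$. For $X,Y\in\C^2$, define $\Gamma^l\in\C^2$ by $\Gamma^l_j=(ik_j)^lX_j+\mu_j^lY_j$. The conditions
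\begin{equation}\label{three}
\Gamma^{l_0}=0,\qquad Ap\cdot\Gamma^{l_1}=0
\end{equation}
are three linear equations in four unknowns. Fix a nonzero solution. It has $X\ne0$, because $X=0$ and $\Gamma^{l_0}=0$ imply $Y=0$.

Take $0<s_0<L/\max_j\nu_j$ and a nonzero $\eta\in C_c^\infty(-s_0,0)$. Take a smooth $\chi$ equal to $0$ near $x=0$ and to $1$ near $x=L$. For $t\le T$, with $s=\lambda^2(t-T)$, set
$$
\varphi_j=e^{i\lambda^3(t-T)}\Big[X_j\,\eta\Big(s-\frac{L-x}{\nu_j}\Big)e^{i\lambda k_j(x-L)}+Y_j\,\eta(s)\chi(x)e^{\lambda\mu_j(x-L)}\Big].
$$
The function $\varphi=(\varphi_1,\varphi_2)$ is bounded. It vanishes near $x=0$, and for $t$ outside $I_\lambda=[T-s_0\lambda^{-2},T]$. The norm $\|\varphi(T)\|$ is a positive constant independent of $\lambda$. Moreover,
$$
\|\varphi_t+A\varphi_{xxx}\|\le C\lambda^{3/2},\qquad
\partial_x^l\varphi(t,L)=\lambda^le^{i\lambda^3(t-T)}\eta(s)\Gamma^l+O(\lambda^{l-1}),
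$$
and there is no remainder when $l=0$.

Put $f=-(Ry+B(y,y))_x$. Green's formula, which extends to our solutions by density and Proposition \ref{linear}, gives for large $\lambda$
\begin{multline*}
\int_0^Ly(T)\cdot\varphi(T)\,dx=\int_{I_\lambda}\!\int_0^L\big(y\cdot(\varphi_t+A\varphi_{xxx})+f\cdot\varphi\big)dx\,dt\\
-\sum_{l=0}^2(-1)^l\int_{I_\lambda}A\partial_x^{2-l}y(t,L)\cdot\partial_x^l\varphi(t,L)\,dt .
\end{multline*}
For $l=0$ the last integral is a duality pairing. By \eqref{prod}, the double integral is $O(\lambda^{-1/2})$. By \eqref{three}, the leading boundary terms vanish. The remaining ones are bounded by
$$
C\int_{I_\lambda}|y_x(t,L)|\,dt+C\lambda\int_{I_\lambda}|y(t,L)|\,dt\le C|I_\lambda|^{1/2}+C\lambda|I_\lambda|^{3/4}\le C\lambda^{-1/2}.
$$
Thus $|\int_0^L\zeta\cdot\varphi(T)\,dx|\le C_M\lambda^{-1/2}$ for every $\zeta$ in the closure of $\mathcal R_M$. If this closure contained a ball of radius $\varepsilon>0$, we would get $\varepsilon\|\varphi(T)\|\le4C_M\lambda^{-1/2}$ for all large $\lambda$. This is impossible.
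\end{proof}

\section{Open Problems}\label{openp}

\begin{open}
Under the conditions \eqref{cg}, our wave packets create a nonoscillating part of size $\lambda^2$ in $y_{xx}(t,L)$. The inputs $h_2$ and $g_2$ absorb it, and the proof does not apply when one of them is switched off. Is \eqref{gg}, \eqref{cg} globally exactly controllable with another pair of inputs at $x=L$, or with the inputs $h_0,h_1,h_2$ acting on $u$ alone, as considered in \cite{GPR}? What happens for the coefficients excluded by \eqref{H}?
\end{open}

\begin{open}
Under \eqref{H}, Theorem \ref{main} shows that suitable inputs $h_2,g_2$ prevent blow-up from any initial state. Do all solutions of \eqref{gg}, \eqref{cg} with zero inputs exist globally? This question of \cite{GPR} is not settled here.
\end{open}

\appendix

\section{Proofs of Auxiliary Results}\label{app}

\begin{proof}[Proof of Lemma \ref{bound}]
We have $\|B(V,w)\|_{L^2L^2}\le C\|V\|_{L^2L^\infty}\|w\|_{L^\infty L^2}$. Together with \eqref{linest} and \eqref{prod}, this gives local existence, uniqueness and continuous dependence by contraction. It also shows that the solution continues as long as $\|w(t)\|$ stays bounded.

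Apply \eqref{kato} with $g$ replaced by $g-Rw-2B(V,w)-B(w,w)$. By the symmetry of $B$ and the boundary conditions,
$$
\Big|\int_0^L\big((L+x)w\big)_x\cdot B(w,w)\,dx\Big|=\frac23\Big|\int_0^Lw\cdot B(w,w)\,dx\Big|\le C\|w\|^{5/2}\|w_x\|^{1/2}.
$$
Young's inequality then yields
$$
\|w\|_{X_t}^2\le C\Lambda^2+C\int_0^t\big(1+\|V\|_{L^\infty(0,L)}^2+\|w\|^{4/3}\big)\|w\|^2dt' .
$$
As long as $\int_0^t\|w\|^{4/3}dt'\le1$, Gronwall's lemma gives $\|w\|_{X_t}\le K_M\Lambda$. Take $c_M=\frac12K_M^{-4/3}$. The last integral is then at most $1/2$, so by continuity the bound persists up to time $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{compact}]
The sequence $w^n_t$ is bounded in $L^2(0,\tau;H^{-2})$. By the Aubin--Lions lemma, a subsequence of $w^n$ converges in $L^2L^2$ to some $w$. The functions
$$
g^n-Rw^n-2B(V^n,w^n)-B(w^n,w^n)
$$
are bounded in $L^2L^2$, and along this subsequence they converge weakly to $g-Rw-B(w,w)$. The solution operator of \eqref{lin} is linear and bounded, hence weakly continuous. Therefore $w$ belongs to $X_\tau$, solves the limit problem, and $w^n(\tau)\wto w(\tau)$. By uniqueness, the whole sequence converges.

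For the free flow, apply this with $\tau<t$ so small that Lemma \ref{bound} gives a uniform bound. Every subsequence has a further subsequence along which $w^n(t_0)\to w(t_0)$ strongly for some $t_0\in(0,\tau)$. The continuity of $S(t-t_0)$ gives the conclusion.
\end{proof}

\begin{proof}[Description of the set excluded by \eqref{H}]
Fix $(a,b,c)$ with $\alpha_1<\alpha_2$. In the variables $(u,v)$ we may write
$$
e_1=(\xi/\sqrt b,\ \eta/\sqrt c),\qquad e_2=(-\eta/\sqrt b,\ \xi/\sqrt c),\qquad \xi^2+\eta^2=1.
$$
The numbers $2n_{jkl}$ are affine functions of the pair $(a_2/\sqrt c,\ a_1\sqrt b/c)$. The gradient of $2n_{112}$ with respect to this pair is
$$
\big(\xi(\xi^2-2\eta^2),\ \eta(2\xi^2-\eta^2)\big).
$$
With $K=3\alpha_2/(\alpha_2-\alpha_1)>3$, the gradient of $2(Kn_{111}+n_{122})$ is
$$
\big(\eta((3K-2)\xi^2+\eta^2),\ \xi((3K-2)\eta^2+\xi^2)\big).
$$
Neither gradient vanishes. Hence the second and third conditions in \eqref{H} each exclude exactly one line of pairs $(a_1,a_2)$.
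\end{proof}

\end{document}
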